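# How Small Can a One-Layer Transformer Be and Still Connect Separated Knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the FTCT task ("Fragmented at Training, Chained at Testing") of Yin and Wang, a model must follow a demonstration whose steps are separated by random numbers of meaningless context tokens. They solve the task with two layers and report that one layer fails. We determine what one layer can do when it has absolute positions and an unrestricted read-out. We measure size by *bandwidth*, the information carried across a cut of the text when the next vertex is chosen. Our matching bounds hold on causal graphs with $N$ fully connected levels of $w$ vertices.

Fitting training lines of $m$ vertices to constant excess loss takes bandwidth $\Theta(\sqrt{m\log m}\,\log w)$, when $w$ and the vocabulary grow polynomially in $m$. Generating every test chain correctly and in the right format takes only $\Theta(\log N\log w)$, for $w$ above a constant. The saving comes from *steering*: the model chooses how many context tokens to write, so that its own position becomes a pointer.

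Our main theorem gives the exact price of steering. For bandwidth $s\log w$ with $\log^2N\le s\le\sqrt N/\log^3N$, the least KL divergence of the generated answer from the true answer distribution is $(\kappa+o(1))N/s^2$. The constant $\kappa$ is explicit, and equals $\pi^2/32$ for the context sets in Yin and Wang's examples.

## 1 Introduction

A person who follows a worked example has to keep their place in it. They can search the example for the step just completed, or they can write at a pace that tells them where they are. Transformers are usually thought to do the first, using induction heads that span two layers.

Yin and Wang (2025) study this skill on FTCT. Training lines contain short fragments of a causal graph, and test lines contain complete chains. Their Theorem 5.4 gives a two-layer Transformer that nearly minimizes the few-shot training loss and passes the test. From experiments they conclude that two layers and two heads are required, but they prove no lower bound. The known linear lower bound for one-layer induction (Sanford et al., 2024) concerns other inputs and, as we show, does not extend to FTCT.

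We ask three questions:

1. How large must one layer be to fit the training fragments?
2. How large must it be to generate the test chains?
3. What does a model give up when it is small?

Throughout, the read-out is unrestricted, the alphabet may grow, and all context sets have the same odd size $c\ge3$. Section 3 gives the remaining conventions.

**Fitting the fragments takes square-root size.** The next vertex must be chosen at a comma, where a one-layer query knows only its own position. Random context lengths blur the relation between position and step by about $\sqrt m$. For every causal graph, with a vocabulary polynomial in $m$, we reach constant excess loss with $O(\sqrt{m\log m})$ heads of constant dimension. On graphs with fully connected levels of polynomial width, the bandwidth of this construction is optimal up to a constant factor (Theorem 4.3).

**Passing the test takes logarithmic size.** At test time the model writes its own context tokens and can remove the blur. On graphs with $N$ fully connected levels of $w$ vertices, $O(\log N)$ heads generate a correct, well-formed answer to every prompt. For $w$ above a constant, the bandwidth is again optimal up to a constant factor (Theorem 5.4).

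**Steering has an exact price.** Let $\mu$ and $\sigma^2$ be the mean and variance of the number of tokens per step. On the same graphs, for every $w\ge2$ and $\log^2N\le s\le\sqrt N/\log^3N$, the least KL divergence attainable with bandwidth $s\log w$ is

$$
(1+o(1))\,\frac{\pi^2\sigma^2}{2\mu^2}\cdot\frac{N}{s^2}.
$$

The same expression is the negative logarithm of the best accuracy when the context tokens are resampled after each choice of vertex (Theorem 6.4). The lower bound covers arbitrary codings of the demonstration and arbitrary messages hidden in the context tokens.

## 2 Related Works

**One-layer lower bounds.** Sanford et al. (2024) prove that one layer needs size $\Omega(n)$ for the general induction-heads task of length $n$. This is the closest earlier result. We use their unrestricted read-out and their way of summarizing part of the input. Peng et al. (2024) prove an average-case bound for function composition. These bounds concern predictions on text supplied from outside. Ours also cover text that the model writes to help itself. The chain-rule step in Lemma 4.2 is the standard argument for augmented indexing, a problem going back to Miltersen et al. (1998).

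**Copying by position.** One layer can look up a given index (Bhattamishra et al., 2024). Wen et al. (2026) show that one layer with shift-invariant positions cannot copy binary strings. They and Guo et al. (2026) give two-layer constructions. In FTCT the index is not given, and the two copies drift apart at random.

**Filler tokens and encoded reasoning.** Filler tokens can add computational power (Pfau et al., 2024; London and Kanade, 2025), within limits (Amiri et al., 2025). Schnabel et al. (2025) measure bandwidth across a prefix–suffix cut and show that Chain-of-Thought lowers it. Our measure is a one-layer relative of theirs. Lanham et al. (2023) and Roger and Greenblatt (2023) use paraphrasing to detect or remove encoded reasoning. We keep the output format fixed and charge for changing its distribution. We know of no earlier sharp trade-off between this cost and model size.

**Stream merging and confined walks.** Our dyadic schedule uses the idea of adaptive piggybacking, which merges video streams by changing their playback speed (Golubchik et al., 1996). Engebretsen and Sudan (2006) prove a related logarithmic lower bound for broadcasting. The cost of confining a random walk to a given strip is classical (Mogul'skii, 1974). The main work in Theorem 6.4 is to prove that no model does better than a strip.

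## 3 FTCT and One-Layer Transformers

Logarithms are natural. The context size $c$ and the number of shots $k\ge1$ are fixed, and implicit constants may depend on them.

### 3.1 Causal Structure

An acyclic graph of depth $N$ has *knowledge vertices* with finite value sets $\mathrm{VALS}(v)$. Each edge carries an operation that maps the parent's value to the child's. A *test order* is a chain of $N$ vertices. A *training order* interleaves a chain of $M<N$ vertices with $M'$ distinct *noise vertices*. We put $m=M+M'$.

Our matching bounds use the graph $\mathcal G_{N,w}$. Its vertices are pairs $(j,b)$ with *level* $j\in[N]$ and *name* $b\in[w]$. All edges from level $j$ to level $j+1$ are present. For an integer function $\phi$ and a finite set $\mathcal Y\subset\mathbb Z$, we set $\mathrm{VALS}(v)=\phi(v)+\mathcal Y$, and the edge $(u,v)$ adds $\phi(v)-\phi(u)$.

On this graph the test order is $u_j=(j,b_j)$, with independent uniform names. For training, the short chain is uniform, the noise vertices are drawn uniformly without replacement from a pool of at least $M'+w$, and the interleaving is chosen independently of both.

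### 3.2 Data Generation

Each vertex has its own enumerated set $\mathrm{CONT}(v)$ of $c=2a+1\ge3$ context tokens. A *pattern* is obtained by drawing $l$ uniformly from $[c]$ and then drawing $l$ elements of $[c]$ without replacement.

A *line* with order $u_1,\dots,u_L$ has the three-token header "$u_L=?$" followed by $L$ *blocks*. Block $j$ consists of the tokens of $\mathrm{CONT}(u_j)$ listed by a fresh pattern, then $u_j$, "$=$", a value and a separator. The separator is a comma, except for a newline in the last block.

Noise vertices and the first knowledge vertex of a line receive fresh uniform values. The remaining values follow the edge operations. As in Yin and Wang's examples, knowledge values differ from noise values. Vertices, values, context tokens and punctuation are disjoint parts of the vocabulary $\mathcal A$.

A *document* has $k$ demonstration lines and one current line, all with the same order. The *input* ends at the first comma of the current line. The *label* runs from there to the last value.

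A block has length $\mu+\xi$, where $\xi$ is uniform on $\{-a,\dots,a\}$. We put

$$
\mu=a+5,\qquad \sigma^2=\operatorname{Var}\xi=\frac{a(a+1)}3,\qquad \kappa=\frac{\pi^2\sigma^2}{2\mu^2}.
$$

Yin and Wang's examples have $c=7$, which gives $\mu=8$, $\sigma=2$ and $\kappa=\pi^2/32$.

### 3.3 Training and Testing Criteria

A *model* maps a prefix $z_{1:T}$ to a next-token distribution. On a test input, generation stops after $N-1$ values.

- **Excess training loss** is the expected log loss summed over a training label, minus the least value attainable by any model.
- A model **solves the test** if, for every test input, its output lies almost surely in the support of the true label distribution. This requires correct vertices and values, as Yin and Wang do, and also well-formed context tokens.
- **Distortion** is $D=\mathbb E_{\text{input}}\,\mathrm{KL}(\text{law of generated label}\,\|\,\text{law of true label})$ on test inputs. It is finite only if the model solves the test.
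- **Resampled accuracy** $\mathrm{Acc}$ is defined on a true test document. At each comma $j=1,\dots,N-1$ of the current line, we draw one token from the model. Then $\mathrm{Acc}$ is the probability that every draw lies in the corresponding $\mathrm{CONT}(u_{j+1})$.

### 3.4 Architecture and Bandwidth

A *one-layer Transformer* has $H$ heads. Each head has query, key and value maps from (token, position) pairs to $\mathbb Z^d$, with entries bounded in absolute value by $2^p$. As in Yin and Wang's construction, a head averages the values at the positions of maximal score. An arbitrary read-out maps $z_T$, $T$ and the head outputs to a distribution.

A model has *bandwidth at most $B$* on a family of documents if the following holds for all $t\le T-4$. There is a *summary* $\Sigma_{t,T}(z_{1:t})$, taking at most $e^B$ values, such that on every document prefix $z_{1:T}$ ending in a comma of the current line, the prediction is determined by the summary and $z_{t+1:T}$.

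**Lemma 3.1.** *On documents of length at most $T_{\max}$, a one-layer Transformer has bandwidth $O(Hd(p+\log T_{\max}))$. The same holds for softmax attention whose unnormalized weights are rounded to integers in $[1,2^p]$.*

Our lower bounds hold for every model of the stated bandwidth. Our constructions have $d=O(1)$ and $p=O(\log(T_{\max}|\mathcal A|))$. All proofs are in the appendices.

## 4 Fitting the Fragments Takes Square-Root Size

The matching comma of the last demonstration is about one line behind the current comma. A window around that point can replace the induction head.

**Lemma 4.1.** *For every causal graph and $0<\varepsilon\le1$, some one-layer Transformer with*
$$H=O\Big(\sqrt{m\log\big(m\log|\mathcal A|/\varepsilon\big)}\Big)$$
*heads and bandwidth at most $H\log|\mathcal A|$ has excess training loss at most $\varepsilon$. With $m$ replaced by $\max(m,N)$, it also generates a correct test label with probability at least $1-\varepsilon$.*

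The next lemma shows that the size of the window cannot be avoided by another encoding. We write $\operatorname{Ent}$ for entropy.

**Lemma 4.2.** *There is a constant $\gamma>0$ such that the following holds for all large $m$. Suppose that the training order satisfies*
$$\operatorname{Ent}(u_{j+1}\mid u_1,\dots,u_j,u_m)\ge h\qquad(m/4\le j\le m/2).$$
*Then every model of bandwidth at most $\gamma h\sqrt{m\log m}$ has excess training loss at least $hm^{3/4}$.*

On $\mathcal G_{N,w}$ we may take $h=\log w$. Indeed, even given the interleaving, the starting level and all other vertices, $u_{j+1}$ is uniform on at least $w$ candidates. The two lemmas therefore give the following theorem.

**Theorem 4.3.** *On $\mathcal G_{N,w}$ with $m^{\Omega(1)}\le w\le|\mathcal A|\le m^{O(1)}$, the least bandwidth that permits excess training loss at most $1$ is $\Theta(\sqrt{m\log m}\,\log w)$. A one-layer Transformer with $O(\sqrt{m\log m})$ heads attains this order.*

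## 5 Passing the Test Takes Logarithmic Size

From now on we work with test documents on $\mathcal G_{N,w}$.

### 5.1 Steering Turns Position into a Pointer

Let $T_j$ be the position of the $j$-th comma of the current line. Its *offset* is $x_j=T_j-\mu j-\bar x$, where the integer $\bar x$ is chosen so that $\mathbb Ex_1=0$. In a true document the offsets form a random walk with steps $\xi$.

A *schedule* is a set $\mathcal S\subseteq[N-1]\times\mathbb Z$ of permitted pairs $(j,x_j)$. Its *width* is
$$\max_{T\in\mathbb Z}\ \#\{j:(j,T-\mu j)\in\mathcal S\}.$$
This is the largest number of steps that one position can stand for. Let $p_{\mathcal S}(j,x)$ be the probability that the walk started from $x_j=x$ lies in $\mathcal S$ at all steps $j,\dots,N-1$.

**Lemma 5.1.** *Suppose that $\mathcal S$ has width at most $s$ and that $p_{\mathcal S}(1,x)>0$ for all $x$. Then a one-layer Transformer with $s+c+5$ heads and bandwidth at most $s\log w$ solves the test, with distortion $D=\mathbb E[-\log p_{\mathcal S}(1,x_1)]$.*

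The demonstrations have random length, so a schedule must accept every starting offset. We merge these offsets in pairs. Define
$$\mathcal S_0=\big\{(j,x):\ x\equiv0\text{ or }x\equiv j\pmod{2^{r+1}},\ \text{where }2^r\le j<2^{r+1}\big\}.$$

**Lemma 5.2.** *The schedule $\mathcal S_0$ has width at most $(2\mu+1)(1+\log_2N)$. From every $x_1$ it contains a walk with steps in $\{0,1\}$ for which $x_{2^r}$ is $x_1$ rounded up to a multiple of $2^r$. In particular, $p_{\mathcal S_0}(1,x)\ge c^{-N}$ for all $x$.*

### 5.2 The Logarithm Is Necessary

Let $\Lambda=c+4$ be the largest block length, and let $P$ be the number of patterns.

**Lemma 5.3.** *Let $R=\lfloor\log_\Lambda\lfloor N/2\rfloor\rfloor-1$, and suppose $R\ge1$. Every model that solves the test has bandwidth*
$$B\ge\frac R\Lambda\,(\log w-\Lambda\log P).$$

Lemmas 5.1–5.3 combine as follows.

**Theorem 5.4.** *For every $w\ge2$, a one-layer Transformer with $O(\log N)$ heads solves the test on $\mathcal G_{N,w}$. For $w\ge P^{2\Lambda}$ and large $N$, the least bandwidth of any model that solves the test is $\Theta(\log N\log w)$.*

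Some condition on $w$ is needed. Suppose $w\le c-1$. The first context token of a generated block reveals its level, so the model can look up the next name and encode it in the second context token. Constant bandwidth at commas then suffices.

## 6 Steering Has an Exact Price

A model that steers departs from the true distribution of context lengths. We first relate this departure to resampled accuracy.

**Lemma 6.1.** *Every model satisfies $D\ge-\log\mathrm{Acc}$.*

**Lemma 6.2.** *Let $s\to\infty$ be an integer with $s=o(\sqrt N)$. Uniformly over $w\ge2$ and over models of bandwidth at most $s\log w$,*
$$-\log\mathrm{Acc}\ge(\kappa-o(1))\,N/s^2.$$

A general model need not follow a schedule. Its summaries may depend on the whole chain, and their meaning may depend on earlier context tokens.

To prove Lemma 6.2, we run many independent copies of the context process through one position. If the model were reliable on substantially more than $\mu s$ offsets, a single summary would reveal substantially more than $s$ names. This is impossible for most chains. The walk must therefore keep visiting sets of about $\mu s$ offsets. A rearrangement inequality shows that intervals are the best such sets.

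**Lemma 6.3.** *If $\log^2N\le s\le\sqrt N/\log^3N$, then for large $N$ there is a schedule $\mathcal S\supseteq\mathcal S_0$ of width at most $s$ with*
$$\mathbb E[-\log p_{\mathcal S}(1,x_1)]\le(\kappa+o(1))\,N/s^2.$$

Together with Lemma 5.1, these lemmas give the main theorem.

**Theorem 6.4.** *Let $N\to\infty$, let $w\ge2$ be arbitrary, and let the integer $s$ satisfy $\log^2N\le s\le\sqrt N/\log^3N$. Over all models of bandwidth at most $s\log w$ on $\mathcal G_{N,w}$,*

$$
\inf D=(\kappa+o(1))\frac N{s^2},\qquad
\sup\mathrm{Acc}=\exp\Big(-(\kappa+o(1))\frac N{s^2}\Big).
$$

*A single one-layer Transformer with $s+c+5$ heads attains both asymptotics and solves the test.*

For example, a model with about $N^{1/3}$ heads can pass the test perfectly. Yet every model of the same bandwidth has accuracy at most $\exp(-(\kappa-o(1))N^{1/3})$ once its context tokens are resampled.

## 7 Conclusion

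With an unrestricted read-out, Yin and Wang's two layers can be reduced to one. On $\mathcal G_{N,w}$, in the ranges stated above, the necessary bandwidth is of square-root order for fitting the data and of logarithmic order for passing the test. The distortion in between obeys an inverse-square law with an exact constant. Thus, when $m$ is polynomial in $N$, passing the test can require exponentially less bandwidth than fitting the training data. Resampling the context tokens during evaluation exposes such small models.

These results concern expressivity and are asymptotic. Yin and Wang's one-layer, two-head model has vertex accuracy $0.776$ on test data and $0.138$ on training data, but we do not claim that it steers. Whether gradient descent finds steering solutions remains open.

## Appendix A Preliminaries

### A.1 Cited Facts

Let $X_i$ be a sum of $i$ independent copies of $\xi$, and let $Z$ be standard Brownian motion. Besides Donsker's theorem and the inequalities of Hoeffding and Kolmogorov, we use four facts.

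**(F1) Local limit theorem** (Petrov, 1975, Ch. VII). Uniformly in $x\in\mathbb Z$,
$$\Pr(X_i=x)=(2\pi\sigma^2i)^{-1/2}e^{-x^2/(2\sigma^2i)}+O(1/i).$$

**(F2) Strong approximation** (Komlós et al., 1976). There are a constant $C$ and a coupling such that $\max_{i\le n}|X_i-\sigma Z_i|\le C\log n$ with probability $1-o(1)$.

**(F3) Rearrangement** (Brascamp et al., 1974, applied to Gaussian kernels and indicators). For $0<t_1<\dots<t_Q$ and sets $S_q\subset\mathbb R$ of finite measure $|S_q|$,
$$\Pr(Z_{t_q}\in S_q\ \text{for all }q)\le\Pr(|Z_{t_q}|\le|S_q|/2\ \text{for all }q).$$

**(F4) Exit from an interval.** The alternating series for the exit time (Feller, 1971, §X.5) gives
$$\rho(\tau):=\Pr\Big(\sup_{\theta\le\tau}|\sigma Z_\theta|\le\mu/2\Big)\le\frac4\pi e^{-\kappa\tau}.$$

### A.2 Proof of Lemma 3.1

At a comma, the queries are determined by $T$. For each head, record the maximal score in $z_{1:t}$, the number of positions attaining it, and the sum of their values. This takes $O(d(p+\log T_{\max}))$ bits. Together with $z_{t+1:T}$, it determines the head's output. For rounded softmax, record the prefix's contributions to the numerator and the denominator instead. ∎

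### A.3 Three Kinds of Heads

Each of the following heads has constant dimension and logarithmic precision. The targets $t_0$ and $i$ may depend on $(z_T,T)$.

- A *position head* gives position $t$ the score $2t_0t-t^2$. It returns the position nearest to $t_0$ and the token there.
- A *level head* uses the score $2i\,\mathrm{lev}(z_t)-\mathrm{lev}(z_t)^2$, where tokens other than knowledge vertices have level $0$. In the current line of a test document, all maximizers are copies of $u_i$, so the head returns $u_i$.
- A *recency head* has a fixed set of marked (token, position) pairs. A marked pair has score $t$ and value $(z_t,t)$. Other pairs have score and value $0$. The head returns the latest marked pair, or $0$ if there is none.

## Appendix B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Tokens other than commas.** Position heads retrieve the $c+5$ tokens before $z_T$. After a context token, they reveal the part of the pattern written so far, which determines the true next-token law. After a vertex or a value, the next token is fixed.

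After "$=$", the current vertex is $z_{T-1}$. If it is a noise vertex, output a uniform value. Otherwise, use recency heads to find the latest "?" and the latest knowledge value. If no knowledge value follows that "?", again output a uniform value.

In the remaining case, the retrieved value belongs to the parent. The parent itself is the latest knowledge vertex before position $T-1$. For each binary digit of the position and each of its two values, use a recency head that marks the knowledge vertices at such positions. The parent's position differs from $T-1$ in some digit. The parent is therefore the latest vertex, other than the one at $T-1$, that these $O(\log T_{\max})$ heads return. The read-out applies the edge operation.

All these predictions are exact.

**Commas.** Consider lines of $L$ blocks. If the $j$-th comma of the current line is at $T$, then the $j$-th comma of the last demonstration is at $T-3-\mu L-\Delta$, where $\Delta$ is distributed as $X_L$. Put
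$$\delta=\frac{\varepsilon}{L\log|\mathcal A|},\qquad r=\big\lceil a\sqrt{2L\log(2/\delta)}\big\rceil.$$
Hoeffding's inequality gives $\Pr(|\Delta|>r)\le\delta$.

Use position heads to retrieve all positions within $r+3$ of $T-3-\mu L$. The read-out looks for a comma position $t'<T$ such that $t'-3$, $t'$ and $t'+1$ are retrieved and $z_{t'-3}=z_{T-3}$. Vertices within a line are distinct, so any such $t'$ has $z_{t'+1}\in\mathrm{CONT}(u_{j+1})$. The read-out then outputs the uniform law on that set, which is exact. If it finds no such $t'$, it outputs the uniform law on $\mathcal A$.

With $L=m$, the excess loss is at most $L\delta\log|\mathcal A|=\varepsilon$. At commas the read-out uses only $z_{T-3}$ and the window, which gives the bandwidth bound.

For the last claim, add a second window with $L=N$. The generated label can be coupled with a true label until the first comma at which the windows miss. A miss occurs with probability at most $N\delta\le\varepsilon$. ∎

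### B.2 Proof of Lemma 4.2

Generate each random value from its vertex and an independent seed. Condition on all these seeds and on the patterns of the demonstrations. This fixes the total length $t$ of the demonstrations and leaves the law of the order unchanged.

The summary $\Sigma_T=\Sigma_{t,T}(z_{1:t})$ is now a function of the order. Put
$$U_j=(u_1,\dots,u_j,u_m),\qquad e(j,T)=\operatorname{Ent}(u_{j+1}\mid\Sigma_T,U_j).$$
The chain rule gives $\sum_jI(u_{j+1};\Sigma_T\mid U_j)\le B$. Hence, for every set of integers $J\subseteq[m/4,m/2]$,

$$
\sum_{j\in J}e(j,T)\ge|J|h-B. \tag{1}
$$

The $j$-th comma of the current line is at $T_j=t+3+\mu j+X_j$. The prediction there is a function of $\Sigma_{T_j}$, $U_j$ and the first $j$ patterns. These patterns are independent of the order. The true next token specifies $u_{j+1}$ and an independent uniform element of $[c]$. Its expected loss is therefore at least
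$$\log c+\sum_T\Pr(T_j=T)\,e(j,T),$$
whereas the optimal loss is $\log c$.

Put $r=\sigma\sqrt{m\log m/8}$. By (F1), $\Pr(X_j=x)=\Omega(m^{-3/4})$ whenever $m/4\le j\le m/2$ and $|x|\le r$.

There are $\Omega(m)$ positions $T$ with $(T-t-3)/\mu\in[0.3m,0.45m]$. For each of them, the set
$$J_T=\{j:|T-t-3-\mu j|\le r\}$$
lies in $[m/4,m/2]$ and has at least $r/\mu$ elements. If $B\le hr/(2\mu)$, then by (1) the commas contribute excess loss
$$\Omega\big(m\cdot m^{-3/4}\cdot hr\big)=\Omega\big(hm^{3/4}\sqrt{\log m}\big).$$
Now average over the conditioning. All other tokens contribute nonnegative expected excess loss, so the lemma follows. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Use $c+5$ position heads for the preceding tokens, and $s$ level heads. At a comma in position $T$, the level heads retrieve $u_{j+1}$ for every $j$ with $(j,T-\mu j-\bar x)\in\mathcal S$. The read-out learns the actual $j$ from $z_{T-3}$. If $(j,x_j)\in\mathcal S$, it outputs the uniform law on $\mathrm{CONT}(u_{j+1})$. Otherwise it outputs a fixed law.

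The rest of the pattern is drawn so that the walk stays in $\mathcal S$. This is Doob's conditioning. Write $p=p_{\mathcal S}$ and set $p(N,\cdot)=1$. When $p(j,x_j)>0$, multiply the true probability of each pattern for block $j+1$ by
$$\frac{p(j+1,x_j+\xi)}{p(j,x_j)},$$
where $\mu+\xi$ is the resulting block length. The new weights sum to one, because $p(j,x)=\mathbb E\,p(j+1,x+\xi)$ on $\mathcal S$. The factor depends only on the length, so the first token remains uniform.

After any context token, the local heads and $T$ determine $u_{j+1}$, $j$, $x_j$ and the partial pattern. The read-out can therefore sample from the new law token by token. The other predictions are deterministic. At "$=$", the parent and its value lie among the preceding $c+5$ tokens.

By induction, $p(j,x_j)>0$ at every step, so the model solves the test. The likelihood ratio of a generated label telescopes to $1/p(1,x_1)$, which gives the formula for $D$.

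For the summary, record the name of each targeted level's vertex if it occurs in the prefix, and record $1$ otherwise. A targeted vertex that is absent from the suffix must occur in the prefix, so this record suffices. It takes at most $w^s$ values. ∎

### C.2 Proof of Lemma 5.2

Suppose that $x_{2^r}$ is a multiple of $2^r$, which holds for $r=0$. If it is a multiple of $2^{r+1}$, take steps $0$ until $j=2^{r+1}$. Otherwise $x_j\equiv j\pmod{2^{r+1}}$ at $j=2^r$. Steps $+1$ preserve this congruence and reach the next multiple of $2^{r+1}$ at $j=2^{r+1}$. Each prescribed step has probability $1/c$.

For fixed $T$ and $r$, membership in $\mathcal S_0$ means that $\mu j\equiv T$ or $(\mu+1)j\equiv T$ modulo $2^{r+1}$. These congruences have at most $\mu$ and $\mu+1$ solutions, respectively. Summing over $r$ bounds the width. ∎

### C.3 Proof of Lemma 5.3

Make the model deterministic by always choosing the first token of positive probability. It still solves the test, with the same summaries.

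**A family of prompts.** Put $n=\lfloor N/2\rfloor$, and cut after block $n$ of the last demonstration, at position $t$. Fix the names $b_j$ for $j>n$, each line's element of $\mathcal Y$, all patterns before the cut, and the first pattern of the current line. Let $b_1,\dots,b_n$ be uniform.

By choosing the remaining patterns of the last demonstration, we can give $T_1$ any value in an integer interval $[T_0,T_0+2n]$. Fix one such choice for each value. The prefix $z_{1:t}$ does not depend on this choice. Given $T_1$, the text from the cut to comma $j$ is determined by $b_{\le j}$ and the generated patterns.

Let *group* $i$ consist of the $\Lambda$ positions starting at $T_0+\Lambda i$. Consider the groups with $\Lambda^R\le i<2\Lambda^R$. For $0\le r\le R$, partition them into consecutive intervals of $\Lambda^r$ groups, called *$r$-intervals*.

For an $r$-interval $\mathcal I$, let $\Sigma_{\mathcal I}$ list the summaries $\Sigma_{t,T}(z_{1:t})$ over all its positions $T$. Define
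$$e_r=\max_{\mathcal I}\ \Lambda^{-r}\operatorname{Ent}\big(\Sigma_{\mathcal I}\mid b_{\le\Lambda^{r+1}}\big).$$
Then $e_0\le\Lambda B$ and $e_R\ge0$. It therefore suffices to prove

$$
e_r\le e_{r-1}-(\log w-\Lambda\log P)\qquad(1\le r\le R). \tag{2}
$$

**One run per interval.** Fix an $r$-interval $\mathcal I$. Run the model with $T_1$ exactly $\Lambda^{r+1}$ positions before the start of $\mathcal I$. This value is available because $\Lambda^{R+1}\le n$.

The positions of $\mathcal I$ satisfy $\Lambda^{r+1}\le T-T_1<2\Lambda^{r+1}$. Also,
$$5(j-1)\le T_j-T_1\le\Lambda(j-1).$$
Since $\Lambda\ge7$, comma number $\Lambda^{r+1}$ lies beyond $\mathcal I$. Consecutive commas are at most $\Lambda$ apart, so every group of $\mathcal I$ contains a comma. Every comma $j$ in $\mathcal I$ satisfies $\Lambda^r<j<\Lambda^{r+1}$.

Let $F$ list the generated patterns through block $\Lambda^{r+1}$, so that $\operatorname{Ent}(F)\le\Lambda^{r+1}\log P$. Put $U=b_{\le\Lambda^r}$, and let $V$ list the next $v=\Lambda^{r+1}-\Lambda^r$ names.

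The list $F$ determines which commas lie in $\mathcal I$. For each such comma $j$, the name $b_{j+1}$ is determined by $\Sigma_{\mathcal I}$, $F$ and $b_{\le j}$. There are at least $\Lambda^r$ such commas, so
$$\operatorname{Ent}(V\mid\Sigma_{\mathcal I},U,F)\le(v-\Lambda^r)\log w.$$
Since $\operatorname{Ent}(V\mid U)=v\log w$, it follows that
$$I(V;\Sigma_{\mathcal I}\mid U)\ge\Lambda^r(\log w-\Lambda\log P).$$
Subadditivity over the $\Lambda$ subintervals of $\mathcal I$ gives $\operatorname{Ent}(\Sigma_{\mathcal I}\mid U)\le\Lambda^re_{r-1}$. Subtracting the mutual information proves (2). ∎

## Appendix D Proofs for Section 6

### D.1 Proof of Lemma 6.1

Assume $D<\infty$ and fix an input. Let $\mathcal L$ be the set of correct labels along which the model, at every comma, gives probability one to the correct context set. The generated label lies in $\mathcal L$ almost surely, since otherwise the model would produce a wrong token with positive probability.

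The KL divergence for this input is therefore at least $-\log\Pr_{\rm true}(\mathcal L)$. Also, $\mathbb E_{\text{input}}\Pr_{\rm true}(\mathcal L)\le\mathrm{Acc}$. Jensen's inequality finishes the proof. ∎

### D.2 A Bound for One Epoch

Fix $\tau>0$, put $n=\lfloor\tau s^2\rfloor$, and consider the following game. The names $b\in[w]^n$ are uniform. Independent patterns $F_1,\dots,F_n$ determine the walk $X_0=0,X_1,\dots,X_n$. A *table* is any map $\Sigma:\mathbb Z\to[w^s]$. At each step $0\le i<n$, a fixed rule guesses that $b_{i+1}$ equals
$$g_i\big(\Sigma(\mu i+X_i),\,b_{\le i},\,F_{\le i}\big).$$

**Lemma D.1.** *Fix $\tau,\varepsilon>0$. There is $\eta(s)\to0$, independent of $w\ge2$ and of the rule, such that the following holds for all but an $\eta(s)$ fraction of $b$. For every table, the probability over $F$ that all guesses are right is at most $\rho(\tau)+\varepsilon$.*

The table may be chosen after seeing $b$.

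*Proof.* Choose $\delta>0$ and an integer $Q$ such that, for all choices of $\theta_q\in[(q-1)\tau/Q,\,q\tau/Q]$,

$$
\Pr\big(|\sigma Z_{\theta_q}|\le(1+2\delta)\mu/2\ \text{ for }q=1,\dots,Q\big)\le\rho(\tau)+\varepsilon/4. \tag{3}
$$

This is possible because, on the event in (3), $\sup_{\theta\le\tau}|\sigma Z_\theta|$ is at most $(1+2\delta)\mu/2$ plus the modulus of continuity of $\sigma Z$ at $\tau/Q$. That modulus tends to zero almost surely as $Q\to\infty$.

By Kolmogorov's inequality, choose an integer $L$ such that
$$\Pr\big(\max_{i\le n}|X_i|>Ls\big)\le\varepsilon/4,$$
and put $\ell=3Ls$. Implicit constants below may depend on $\tau,\delta,Q,L$.

Partition $\mathbb Z$ into *cells* of $\mu\lceil\sqrt s\rceil$ consecutive integers. Given $b$, $\Sigma$ and a time $i\le n-\ell$, make two definitions.

- A history $F_{\le i}$ is *safe* if $|X_i|\le Ls$ and, conditional on this history, the probability of a wrong guess in steps $i,\dots,i+\ell-1$ is at most $s^{-3/4}$.
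- A cell is *heavy at time $i$* if, with probability at least $s^{-2/3}$, the history is safe and $X_i$ lies in the cell.

Only $O(\sqrt s)$ cells meet $[-Ls,Ls]$. Call $b$ *bad* if some table has more than $(1+\delta)\sqrt s$ heavy cells at some time.

**Step 1: bad sequences of names are rare.** For each $i\le n-\ell$, sample $R=\lceil s^{3/4}\rceil$ independent histories of length $i$. For each history, sample $\lceil s^{2/3}\rceil$ independent continuations of length $\ell$. All samples are independent of $b$.

A continuation *hits* at step $i'\in[i,i+\ell-1]$ if
$$\mu i'+X_{i'}=\mu(i+2Ls).$$
For a fixed $i$, all hits consult the same table entry.

Let $E$ be the event that there exist a time $i$, a subset of its $R$ histories, and a symbol in $[w^s]$ with two properties:

- the continuations of the chosen histories hit at $(1+\delta)s$ or more distinct steps;
- at all these hits, the rule guesses correctly when given that symbol.

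Fix the samples, the time, the subset and the symbol. Each distinct hitting step $i'$ requires $b_{i'+1}$ to equal a specified function of $b_{\le i'}$. A union bound therefore gives

$$
\Pr(E)\le n\,2^R\,w^s\,w^{-(1+\delta)s}\le n\,2^{R-\delta s}=o(1). \tag{4}
$$

Now fix a bad $b$, together with a table and a time $i$ that witness this. Consider a safe history and a multiple $\mu y$ of $\mu$ in its cell. For large $s$ we have $|y|<Ls$. A continuation hits at step $i'=i+2Ls-y$ exactly when $X_{i'}=\mu y$. This asks for a displacement of $O(\sqrt s)$ in between $Ls$ and $3Ls$ steps. By (F1), it has probability $\Omega(s^{-1/2})$.

Call a sampled history *useful* if it is safe, none of its continuations makes a wrong guess in steps $i,\dots,i+\ell-1$, and they hit all $\lceil\sqrt s\rceil$ steps associated with its cell. A safe history is useful with probability at least
$$1-\lceil s^{2/3}\rceil s^{-3/4}-\lceil\sqrt s\rceil e^{-\Omega(s^{1/6})}\ge\tfrac12$$
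for large $s$. A heavy cell therefore contains no useful history with probability at most $\exp(-s^{1/12}/2)$.

With probability at least $1/2$, every heavy cell contains a useful history. Different cells are associated with disjoint sets of steps. The useful histories and the symbol $\Sigma(\mu(i+2Ls))$ then witness $E$. Hence
$$\Pr(b\text{ is bad})\le2\Pr(E)=o(1),$$
uniformly in $w$ and in the rule.

**Step 2: other sequences confine the walk.** Fix a sequence $b$ that is not bad, and any table. Let $\zeta$ be the first step with a wrong guess, with $\zeta=\infty$ if there is none.

Each range $((q-1)\tau s^2/Q,\ q\tau s^2/Q]$ contains $\Omega(s)$ disjoint integer intervals $[i,i+\ell]$. One of them, starting at $i_q$, satisfies
$$\Pr(i_q\le\zeta<i_q+\ell)=O(1/s).$$
The event $\zeta\ge i_q$ is determined by $F_{\le i_q}$. The definition of safety therefore gives
$$\Pr\big(\zeta\ge i_q,\ |X_{i_q}|\le Ls,\ F_{\le i_q}\text{ is not safe}\big)=O(s^{-1/4}).$$
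The probability that this history is safe but its cell is not heavy is $O(\sqrt s\cdot s^{-2/3})$.

Let $S_q$ be the union of the heavy cells at time $i_q$. We have shown that
$$\Pr(\zeta=\infty)\le\varepsilon/4+o(1)+\Pr(X_{i_q}\in S_q\text{ for all }q).$$

Regard each cell of $S_q$ as a real interval, and enlarge it by $\log^2s$ on both sides. For large $s$, the resulting set has measure at most $(1+2\delta)\mu s$. By (F2), (F3), Brownian scaling and (3), the last probability is at most $\rho(\tau)+\varepsilon/4+o(1)$. ∎

### D.3 Proof of Lemma 6.2

Condition on $b_1$, $b_N$, each line's element of $\mathcal Y$, all patterns in the input, and the seeds used to draw the model's tokens. Cut the document at the end of the demonstrations. The summaries now form a table that depends only on the names. The vertex chosen at comma $j$ is a fixed function of the table entry at $T_j$, the names $b_{\le j}$ and the first $j$ patterns.

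Fix $0<\delta<1$ and $\tau>(\log2)/\kappa$. Put $n=\lfloor\tau s^2\rfloor$ and $\alpha=2e^{-\kappa\tau}<1$. By (F4), we can choose $\varepsilon>0$ with $\rho(\tau)+\varepsilon\le\alpha$.

Starting at the first comma, form $\nu=\lfloor(N-2)/n\rfloor$ consecutive epochs of $n$ guesses. Given the earlier names and patterns, each epoch is the game of Appendix D.2. Call an epoch *exceptional* if its names lie in the excluded set of Lemma D.1 for that game.

Given the earlier names and patterns, an epoch is exceptional with probability at most $\eta=\eta(s)$. Hence at least $\delta\nu$ epochs are exceptional with probability at most $2^\nu\eta^{\delta\nu}$.

Next fix all the names. This fixes the table. Whether an epoch is exceptional now depends only on earlier patterns. If it is not exceptional, its guesses are all right with conditional probability at most $\alpha$, because Lemma D.1 covers every table. Successive conditioning gives
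$$\mathbb E\big[\mathbf 1\{\text{all epochs succeed}\}\,\alpha^{-\#\{\text{unexceptional epochs}\}}\big]\le1.$$

Since $\eta\to0$, the two estimates yield, for large $N$,
$$\mathrm{Acc}\le2^\nu\eta^{\delta\nu}+\alpha^{(1-\delta)\nu}\le2\alpha^{(1-\delta)\nu}.$$
Finally, $\nu\sim N/(\tau s^2)\to\infty$, so
$$\liminf_{N\to\infty}\frac{-\log\mathrm{Acc}}{N/s^2}\ge(1-\delta)\Big(\kappa-\frac{\log2}\tau\Big).$$
Let $\delta\to0$ and $\tau\to\infty$. ∎

### D.4 Proof of Lemma 6.3

The schedule is the union of $\mathcal S_0$, a system of merging tubes, and one central strip.

**A tube estimate.** There are $p_0>0$ and a power of two $W_0$ with the following property. For all integers $W\ge W_0$ and all reals $|\theta|\le1/W$ and $|x|\le W/2$,

$$
\Pr\Big(\max_{i\le W^2}|x+X_i-\theta i|\le W,\ \ |x+X_{W^2}-\theta W^2|\le W/2\Big)\ge p_0. \tag{5}
$$

Otherwise the probability would tend to zero along a sequence on which $W\to\infty$ and both $x/W$ and $\theta W$ converge. By Donsker's theorem, its lower limit is at least the probability that a Brownian motion with constant drift, started in $[-1/2,1/2]$, stays in $(-1,1)$ for unit time and ends in $(-1/2,1/2)$. That probability is positive, a contradiction.

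**Parameters.** Let $Y=2^R$ be the least power of two that is at least $2a\sqrt{(kN+1)\log N}$. The offset $x_1$ is a sum of $kN+1$ copies of $\xi$. Hoeffding's inequality therefore gives $\Pr(|x_1|>Y)\le2N^{-2}$.

Put $K=\sqrt N/s\ge\log^3N$. Let $G$ be the least power of two that is at least $K\log^{7/4}N$, and define $r_0$ by $2^{r_0}=GW_0$. Since
$$Y/G=\Theta(s/\log^{5/4}N)\to\infty,$$
we have $r_0\le R$ for large $N$.

**Merging tubes.** Starting at step $2^{r_0}$, run the stages $r=r_0,\dots,R$ one after another. Stage $r$ has half-width $W_r=2^r/G$ and lasts $GW_r^2$ steps.

For each multiple $y$ of $2^r$ in $[-Y,Y]$, draw a straight line over the duration of stage $r$. It starts at $y$ and ends at the multiple of $2^{r+1}$ obtained by rounding $y$ toward zero. Its slope is at most $1/W_r$ in absolute value. Add to the schedule all pairs whose offset is within $W_r$ of one of these lines.

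The last stage ends by step $O(Y^2/G)=o(N)$, and all its lines end at $0$.

For fixed $T$, one tube contains $(j,T-\mu j)$ for at most $2W_r/(\mu-1)+1\le2W_r$ values of $j$. Stage $r$ has at most $3Y/2^r$ tubes. All tubes together therefore have width at most
$$6(R+1)Y/G=O(s/\log^{1/4}N)=o(s).$$
The schedule $\mathcal S_0$ also has width $O(\log N)=o(s)$.

Suppose that $|x_1|\le Y$. By Lemma 5.2, with probability at least $c^{-GW_0}$ the walk stays in $\mathcal S_0$ and reaches a multiple of $2^{r_0}$ in $[-Y,Y]$ at step $2^{r_0}$. Now apply (5) exactly $G$ times in each stage. The walk passes through all stages and ends with $|x|\le W_R/2=o(s)$ with probability at least

$$
c^{-GW_0}p_0^{G(R+1)}=\exp\big(-O(K\log^{11/4}N)\big)=\exp\big(-o(N/s^2)\big). \tag{6}
$$

**The central strip.** Add all pairs $(j,x)$ with $|x|\le W$. They have width at most $2W/\mu+1$. We can therefore take $W=(1-o(1))\mu s/2$ and keep the total width at most $s$.

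Put $\omega=\pi/(2W)$ and $f(x)=\cos(\omega x)\mathbf 1\{|x|\le W\}$. We have $f(y)\ge\cos(\omega y)$ for $|y|\le3W$. Hence, for $|x|\le W$ and large $N$,
$$\mathbb Ef(x+\xi)\ge\cos(\omega x)\,\mathbb E\cos(\omega\xi)\ge f(x)\,(1-\omega^2\sigma^2/2).$$
Iterate this inequality for the walk killed on leaving the strip, and use $f\le1$. A walk started at $|x|=o(s)$ stays in the strip for all remaining steps with probability at least

$$
f(x)\,(1-\omega^2\sigma^2/2)^N=\exp\big(-(\kappa+o(1))N/s^2\big). \tag{7}
$$

By (6) and (7), $-\log p_{\mathcal S}(1,x_1)\le(\kappa+o(1))N/s^2$ whenever $|x_1|\le Y$. For other starting offsets, Lemma 5.2 bounds this quantity by $N\log c$. Those offsets contribute at most $2N^{-1}\log c$ to the expectation. ∎
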